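# On the Speed of Feature Learning under the Generalization Disagreement Equality

Claude

*Autonomous unpublished manuscript*

## Abstract

Two independently trained classifiers often disagree about as frequently as they err. This is the Generalization Disagreement Equality (GDE). Jiang, Baek and Kolter reproduced it numerically in a combinatorial framework with two types of features, and suggested several extensions. We determine how fast the error can fall in their framework and in two extensions if the ratio of disagreement to error stays at one as the models are scaled up.

1. With $L$ types of features, where each point carries a vanishing fraction of the features of its type, the error can fall by a factor of at most $2\cdot9^{L-1}$, for any agreement function.
2. Allow arbitrary feature frequencies, let a model see $N$ independent draws, and let a point be recognized from at most $r$ of them. If guesses agree with limiting probability $\eta>1/2$, GDE forces polynomial decay in $N$. The possible exponents are exactly $[\log_2 2\eta,\ r\log_2 2\eta]$.
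3. Allow any rule that reads, at each test point, only the draws in a set of probability at most $p<1$. With noiseless labels, a nonzero error cannot decay faster than $e^{-(\kappa+o(1))\sqrt N}$, where $\kappa=2\sqrt2\,\Phi^{-1}(3/4)\sqrt{p/(1-p)}$.

Examples show that all three bounds are sharp.

## 1 Introduction

Estimating test error usually requires labels. For deep networks, however, the disagreement between two training runs is often a good estimate by itself [2, 3]. Calibration of the ensemble implies this equality [2], but calibration also needs an explanation [4].

Jiang, Baek and Kolter [1] proposed an explanation in terms of features. Having observed a long tail of feature frequencies, they modeled it with two types, dominant and rare. A model samples features, classifies a point correctly when it holds one of that point's features, and guesses otherwise. They derived closed forms for accuracy and agreement and found numerically that the two are close over broad parameter ranges. Their Appendix C suggests three extensions: a continuous spectrum of frequencies, predictions that use several features, and more classes.

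We ask how far this explanation can be pushed. Disagreement always lies between zero and twice the error, so their difference vanishes automatically for accurate models. We therefore require their *ratio* to stay near one, over a range of scales.

This requirement limits the speed of learning. While a group of points is being learned, there is a stage at which most models handle it and a minority fail. The group then contributes more disagreement than error. The excess must be offset by points that most models still fail on. When those points are learned they need offsetting in turn, so a reserve of unlearned data must always remain.

We compute the smallest possible reserve in three settings.

| Setting | Fastest decay of the error compatible with GDE |
|---|---|
| $L$ types of features, sparse points (Theorem 4.1) | a total factor of $2\cdot 9^{L-1}$ |
| Any frequencies, recognition from at most $r$ draws (Theorems 4.2, 4.3) | $N^{-r}$ |
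| Any local rule, noiseless labels (Theorem 4.4) | $e^{-\kappa\sqrt N}$ |

In particular, a two-type framework with sparse points that starts at chance cannot keep exact GDE beyond accuracy $35/36$. We also obtain a converse to the thesis of [1]. Under its prediction rule, GDE at all large $N$ with nonzero error *requires* a long tail (Corollary 5.1).

## 2 Related Works

**Generalization Disagreement Equality.** The phenomenon was reported in [3, 2] and examined further in [4]. The closest work is [1], which studies the gap between accuracy and agreement by simulation. Theisen et al. [5] use the disagreement-error ratio to bound the gain from ensembling at a fixed scale. The expression of disagreement through the second moment of the pointwise error is standard in that literature. We study what the ratio implies across scales.

**Long tails and learning curves.** Feldman [6] relates long tails to memorization. Hutter [7] and Michaud et al. [8] derive power-law learning curves from assumed Zipf frequencies. Hutter's model is essentially our case $r=1$ with one feature per point. He also shows that infinite support forces error $\Omega(1/N)$ for infinitely many $N$. We assume GDE in place of a tail, and obtain bounds at every large $N$.

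**Disagreement and scaling.** Eaton et al. [9] bound squared disagreement from above by four times the drop in risk when model size doubles, and show that the constant is tight for stacking. Our easier inequalities use the same idea of pooling two models. Our lower bounds show that fast learning forces disagreement on every instance of our settings. Ravanbakhsh et al. [10] fit power laws to both loss and ensemble spread empirically. We know of no earlier sharp limit on a learning curve derived from GDE.

**Tools.** Inequality (4) below is a probabilistic form of the clique inequalities of Moon and Moser [11] and de Caen [12]. One example uses the tribes functions of Ben-Or and Linial [13]. Lemma A.3 is a standard likelihood-ratio argument, related in spirit to the variance lower bounds of [14]. We include proofs of the versions we use.

## 3 Connecting Disagreement and Error with Missed Points

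**Notations.** We write $\mathsf{Err}$ for the expected test error and $\mathsf{Dis}$ for the expected disagreement of two independent models. In the notation of [1], these are $1-\mathsf{Acc}$ and $1-\mathsf{Agr}$. For $0\le\varepsilon<1$, we say that **$\varepsilon$-GDE** holds if
$$|\mathsf{Dis}-\mathsf{Err}|\le\varepsilon\,\mathsf{Err}.$$
The standard normal density and distribution function are $\varphi$ and $\Phi$.

**Recognizing and guessing.** Except in Section 4.3, we use the binary prediction scheme of [1]. A model either *recognizes* $x$ and is correct, or *misses* $x$ and makes a guess with chance accuracy. Let $m=m(x)$ be the probability that a random model misses $x$.

If exactly one of two models misses, they agree with probability $1/2$. Let $\bar\zeta$ be their probability of agreement, conditional on both missing a random test point. In [1], this is an average of the agreement function $\zeta(k,c)$, where $k$ counts shared features and $c$ is the capacity, with value $1/2$ at $k=0$. Our bounds allow any dependence between guesses. We have
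$$
\mathsf{Err}=\tfrac12\mathbb E m,\qquad
\mathsf{Dis}=\mathbb E[m(1-m)]+(1-\bar\zeta)\mathbb Em^2,\qquad
\frac{\mathsf{Dis}}{\mathsf{Err}}=2-2\bar\zeta\,\frac{\mathbb Em^2}{\mathbb Em}.\tag{1}
$$

**The constraint.** Fix $\eta\in(1/2,1]$ and put
$$\theta=\frac{1-\varepsilon}{2\eta},\qquad \alpha=\log_2\frac1\theta,\qquad g_\theta(m)=m(m-\theta).$$
By (1), $\varepsilon$-GDE and $\bar\zeta\le\eta$ imply
$$\mathbb E\,g_\theta(m)\ge0.\tag{2}$$
Taking $\eta=1$ places no restriction on the guesses. Exact GDE then gives $\theta=1/2$ and $\alpha=1$.

## 4 Three Limits on the Combinatorial Framework

The proofs are in Appendix A.

### 4.1 Finitely many types of features

Let there be $L$ types. Type $j$ has probability $p_j>0$ and a pool of $t_j$ features per class. A point of type $j$ carries a uniform $n_j$-subset of its pool. A model of capacity $c$ independently takes a uniform subset of size $c_j$ from each pool of type $j$. It recognizes every point with which it shares a feature. Hence
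$$m_j(c)=\binom{t_j-c_j}{n_j}\Big/\binom{t_j}{n_j}.$$

We assume that each $c_j$ increases by zero or one when $c$ increases by one. This includes the *proportional allocation*, in which $c_j$ is $p_jc/2$ rounded and capped at $t_j$. The framework of [1] is the case $L=2$ with this allocation.

**Theorem 4.1.** *Suppose $n_j/t_j\le\delta<\theta$ for all $j$. If $\varepsilon$-GDE and $\bar\zeta\le\eta$ hold at every capacity in $[c_-,c_+]$, then*
$$\mathsf{Err}(c_+)\ge\frac{\theta}{B^{L-1}}\,\mathsf{Err}(c_-),\qquad B=1+\frac{4(1-\theta)}{\theta^2-\delta^2}.$$
*The bound is sharp as $\delta\to0$. For every $L,\varepsilon,\eta$, there are instances with proportional allocation and suitable agreement functions that satisfy the hypotheses and have*
$$\delta\to0,\qquad\mathsf{Err}(c_-)\to\frac12,\qquad \mathsf{Err}(c_+)\to\frac\theta2\Big(\frac{\theta}{2-\theta}\Big)^{2(L-1)}.$$

For exact GDE and unrestricted guesses, the limiting factor is $2\cdot9^{L-1}$. Reducing the error by a factor $R$ therefore takes about $\log_9R$ types. The default parameters of [1] have $\delta=1/4$ and $\eta=0.9$. With a tolerance of $\varepsilon=0.1$, their error can fall by a factor of at most $70/3$ while GDE holds.

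### 4.2 Arbitrary frequencies and rules of bounded order

**Learning from draws.** A model now sees $N$ independent draws from an arbitrary distribution $\pi$ on a countable set. Different models see independent draws. A draw may be a whole training example, or a single feature chosen in proportion to its frequency. In the second case, discarding repeats gives the sampling without replacement that motivates [1].

**Recognizing from certificates.** Each point $x$ has a family of *certificates*, which are nonempty multisets of possible draws. A model recognizes $x$ if its sample contains one of them. The rule has **order $r$** if all certificates have size at most $r$. The rule of [1] has order one. Requiring $r$ shared features, or $r$ sightings of one feature, gives order $r$.

**Theorem 4.2.** *Consider a rule of order $r$, and suppose $\varepsilon$-GDE holds for all $N\in[N_0,N_1]$.*

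*(a) If $\bar\zeta\le\eta$ on this range and $N_0\ge20r^2/\theta$, then*
$$\mathsf{Err}(N_1)\ge\frac\theta2\Big(\frac{N_0}{N_1}\Big)^{r\alpha}\mathsf{Err}(N_0).$$

*(b) If $\bar\zeta\ge\eta_-$ on this range, where $(1+\varepsilon)/2<\eta_-\le1$, then*
$$\mathsf{Err}(N_1)\le2\Big(\frac{N_0}{N_1}\Big)^{\log_2(2\eta_-/(1+\varepsilon))}\mathsf{Err}(N_0).$$

Thus GDE and correlated guesses confine the learning curve between two power laws. Neither exponent can be improved in the limit $\varepsilon\to0$.

**Theorem 4.3.** *Consider a rule of order $r$ with $\mathsf{Err}(N)>0$ for all $N$. Suppose $\mathsf{Dis}/\mathsf{Err}\to1$ and $\bar\zeta\to\eta\in(1/2,1]$. Then every limit point of $-\ln\mathsf{Err}(N)/\ln N$ lies in*
$$[\log_2 2\eta,\ r\log_2 2\eta].$$
*Conversely, for each $\beta$ in this interval, some instance satisfies these hypotheses and has $\mathsf{Err}(N)\sim CN^{-\beta}$ with $C>0$. In it, single features are drawn in proportion to their frequency in the data.*

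Appendix C.1 of [1] anticipates that using several features per prediction should leave the behavior essentially unchanged. Theorem 4.3 shows that polynomial decay does survive, while the exponent can grow by any factor up to $r$.

### 4.3 Arbitrary local rules

We now drop certificates, monotonicity and the distinction between recognizing and guessing. There may be any number of classes, and the label is a function of $x$.

Call a rule **$p$-local** if each $x$ has a set $R_x$ with $\pi(R_x)\le p$ such that the prediction at $x$ depends only on $x$, a private random seed, and the subsequence of draws that fall in $R_x$. The same rule is used for all $N$. For example, $R_x$ may consist of the training examples that share a feature with $x$. In [1], the two balanced classes have separate features, so $p=1/2$ suffices.

Here $m_N(x)$ denotes the probability of a wrong prediction. Then $\mathsf{Err}=\mathbb Em$ and $\mathsf{Dis}\ge2\mathbb E[m(1-m)]$, with equality for two classes. So $\mathsf{Dis}\le(1+\varepsilon)\mathsf{Err}$ again gives (2), with $\theta=(1-\varepsilon)/2$.

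**Theorem 4.4.** *Let $0<p<1$ and $0\le\varepsilon<1$. Suppose a $p$-local rule has nonzero error for some $N$, and $\limsup_N\mathsf{Dis}/\mathsf{Err}\le1+\varepsilon$. Then*
$$\mathsf{Err}(N)\ge e^{-(\kappa+o(1))\sqrt N},\qquad \kappa=2\sqrt2\;\Phi^{-1}\Big(\frac{3+\varepsilon}4\Big)\sqrt{\frac p{1-p}}.$$
*Some binary $p$-local instance has $\mathsf{Dis}/\mathsf{Err}\to1+\varepsilon$ and $\mathsf{Err}(N)\sim Ce^{-\kappa\sqrt N}$ with $C>0$.*

For $\varepsilon=0$ and $p=1/2$, the constant is $\kappa\approx1.908$. Locality cannot be omitted. A rule that reads $N$ can toss a fair coin on a shrinking set of points and be correct elsewhere, which gives exact GDE at any speed.

## 5 From Agreement to Predictions about Data

For rules of order one, Theorem 4.3 determines the scaling exponent from the agreement of guesses:
$$\beta=\log_2 2\eta.$$
The value $\eta=0.9$ used in the simulations of [1] corresponds to $\beta\approx0.848$. So the agreement function cannot be chosen independently of the learning curve.

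GDE also constrains the data. Let $\lambda(x)$ be the probability that one draw recognizes $x$. Under the rule of [1], this is the total sampling frequency of the features of $x$.

**Corollary 5.1.** *Suppose a rule of order one has positive error, satisfies $\varepsilon$-GDE and has $\bar\zeta\le\eta$ for all large $N$. Then there is $C>0$ such that $\mathbb P[\lambda(x)\le u]\ge Cu^\alpha$ for all small $u>0$.*

Finally, one can measure scale by capacity. Let $\pi$ be supported on infinitely many features, and let a model keep the first $c$ distinct features it draws. The relevant step size then depends on the overlap between models, which the interaction tensor of [1] measures.

**Proposition 5.2.** *Consider a rule of order one satisfying $\varepsilon$-GDE and $\bar\zeta\le\eta$ at capacity $c$. Let $\omega\in[0,1)$. Suppose that two models, conditional on both missing the test point, share at most $\omega c$ features with probability at least $q$. Then*
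$$\mathsf{Err}\big(\lceil(2-\omega)c\rceil\big)\ge q\,\theta\,\mathsf{Err}(c).$$

## 6 Conclusion

In the frameworks studied here, GDE across scales restricts the whole learning curve. Finitely many types of sparse points allow only a bounded improvement. Rules of bounded order allow polynomial decay, and arbitrary local rules allow stretched-exponential decay. Examples attain each limit. Appendix B discusses the scope of these results.

## Appendix A. Full Proofs

### A.1 Finitely many types (Theorem 4.1)

**Lower bound.** Each $m_j(c)$ is nonincreasing. By Pascal's identity, one step lowers it by at most $\binom{t_j-1}{n_j-1}/\binom{t_j}{n_j}=n_j/t_j\le\delta$. Put
$$u_j=p_jm_j(c_-),\qquad a=\frac{\theta+\delta}2,\qquad\gamma=a(\theta-a)=\frac{\theta^2-\delta^2}4.$$
Call type $j$ *finished* if $m_j(c_+)\le a$. For such a type, let $\tau_j$ be the first capacity in $[c_-,c_+]$ with $m_j\le a$. We claim that
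$$p_j\,g_\theta(m_j(\tau_j))\le-\gamma u_j.\tag{3}$$

If $m_j(\tau_j)\in[\theta-a,a]$, this holds because $g_\theta\le-\gamma$ on that interval and $p_j\ge u_j$. Otherwise $m_j(\tau_j)<\theta-a=a-\delta$, and the step bound forces $\tau_j=c_-$. The left side of (3) is then $-u_j(\theta-m_j(c_-))\le-au_j\le-\gamma u_j$.

Number the finished types $1,\dots,F$ in nondecreasing order of $\tau_j$, and list the other types after them. Put $U_j=\sum_{i\ge j}u_i$. Apply (2) at $\tau_j$. Types $i<j$ contribute at most zero, and each type $i>j$ contributes at most $(1-\theta)u_i$. With (3), this gives $\gamma u_j\le(1-\theta)U_{j+1}$, that is, $U_j\le BU_{j+1}$. Therefore
$$2\,\mathsf{Err}(c_-)=U_1\le B^FU_{F+1}.$$

At $c_+$, finished types contribute at most zero to (2), so $\sum_{i>F}p_ig_\theta(m_i(c_+))\ge0$. There are three cases.

*Case $F=L$.* Then $U_1=0$ and the bound is trivial.

*Case $F=L-1$.* Since $m_L(c_+)>a>0$, we must have $m_L(c_+)\ge\theta$. Hence $2\,\mathsf{Err}(c_+)\ge\theta p_L\ge\theta U_L$, as required.

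*Case $F\le L-2$.* For $m\in[\theta/2,1]$, expanding $(1-m)(m-\theta/2)\ge0$ gives $g_\theta(m)\le(1-\theta/2)m-\theta/2$. Summing over the unfinished types yields
$$2\,\mathsf{Err}(c_+)\ge\frac\theta{2-\theta}\sum_{i>F}p_i\ge\frac\theta{2-\theta}U_{F+1}.$$
The bound follows because $2-\theta\le B$.

**Sharpness.** Fix $\theta'\in(\theta,1)$ and let $B'=1+4(1-\theta')/\theta'^2=((2-\theta')/\theta')^2$. Choose the $p_j$ so that $P_j:=\sum_{i\ge j}p_i=B'^{-(j-1)}$.

Take $n_j=1$ and $t_j=t^j$ with $t\to\infty$, and use proportional allocation. Then $m_j=1-c_j/t^j$ and $\delta=1/t$. Let $c_-=\lceil t^{2/3}\rceil$, and let $c_+$ be the last capacity with $m_L\ge\theta'$. We have $\mathsf{Err}(c_-)\to1/2$ and $\mathsf{Err}(c_+)\to\theta'p_L/2$.

Fix $c\in[c_-,c_+]$, and let $j$ be the first type with $m_j(c)>0$. Then $c=O(t^j)$, so $m_i=1-O(1/t)$ for $i>j$. If $j<L$,
$$\mathbb Eg_{\theta'}(m)\ge-\frac{\theta'^2}4p_j+(1-\theta')P_{j+1}-O(1/t)=-O(1/t).$$
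If $j=L$, this expectation is nonnegative. Since $\mathbb Em\ge\theta'p_L$, we get $\mathbb Em^2/\mathbb Em\ge\theta'-O(1/t)$ uniformly in $c$.

Let $\zeta(k,c)=z(c)\in[1/2,\eta]$ for $k\ge1$. Condition on a test point and on both models missing it. Their type-1 features in its class are independent uniform subsets, of size $c_1=\Omega(t^{2/3})$, of a common pool of size at most $t$. They are disjoint with probability at most $e^{-c_1^2/t}=o(1)$.

By (1), the choice $z(c)=\eta$ therefore gives $\mathsf{Dis}/\mathsf{Err}\le2-2\eta\theta'+o(1)<1+\varepsilon$. The choice $z(c)=1/2$ gives a ratio of at least one. By continuity, some $z(c)$ gives a ratio in $[1,1+\varepsilon]$. Letting $\theta'\downarrow\theta$ along a diagonal sequence completes the proof. ∎

### A.2 Rules of bounded order (Theorem 4.2)

The main step compares two models with a single model that sees about $2^{1/r}$ times as many draws.

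**Lemma A.1.** *For $N\ge r$, let $N'$ be the largest integer with $\binom{N'}r\le2\binom Nr$. For a rule of order $r$, at every point,*
$$m_{2N}\le m_N^2\le m_{N'}+\frac{2r}Nm_N.$$

*Proof.* If $2N$ draws miss, then both halves miss. This proves the first inequality.

For the second, assume $m_N>0$. Define $h_j=1-m_{j+1}/m_j$ whenever $m_j>0$. We first show that, for such $j\ge r$,
$$(j-r+1)h_j\le j\,h_{j-1}.\tag{4}$$

Suppose that $z_1,\dots,z_j$ miss and $z_1,\dots,z_{j+1}$ recognize. A certificate then uses $z_{j+1}$ and at most $r-1$ earlier draws. So at least $j-r+1$ earlier draws can each be deleted without losing recognition. By exchangeability,
$$(j-r+1)h_j\le j\,\mathbb P[z_1,\dots,z_{j-1},z_{j+1}\text{ recognize}\mid z_1,\dots,z_j\text{ miss}].$$
Let $\xi$ be the probability, given $z_1,\dots,z_{j-1}$, that one more draw gives recognition. Take expectations conditional on these $j-1$ draws missing. The probability above equals $\mathbb E[\xi(1-\xi)]/\mathbb E[1-\xi]$. By Jensen's inequality, it is at most $\mathbb E\xi=h_{j-1}$. This proves (4).

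By (4), $h_j/\binom j{r-1}$ is nonincreasing for $j\ge r-1$. Put
$$y=h_N\Big/\binom N{r-1},\qquad w_j=y\binom j{r-1},\qquad\ell=\ln(1/m_N).$$
Then $h_j\ge w_j$ for $j<N$, and $h_j\le w_j$ for $j\ge N$ whenever $h_j$ is defined. The first fact gives $\ell\ge\sum_{j<N}h_j\ge y\binom Nr$. For $N\le j<N'$, we consequently have
$$\sum_jw_j=y\Big[\binom{N'}r-\binom Nr\Big]\le\ell,\qquad w_j\le y\frac r{N'}\binom{N'}r\le\frac{2r\ell}N.$$
Thus $\sum_jw_j^2\le2r\ell^2/N$.

If $2r\ell^2/N<1$, all these $w_j$ are below one, so $m_j$ stays positive up to $N'$. Using $1-w\ge e^{-w}(1-w^2)$,
$$m_{N'}\ge m_N\prod_j(1-w_j)\ge m_N^2\Big(1-\frac{2r\ell^2}N\Big).$$
If $2r\ell^2/N\ge1$, the resulting bound on $m_{N'}$ is trivial. Finally, $m_N\ell^2=\ell^2e^{-\ell}<1$. ∎

**Part (a).** By (2) and Lemma A.1,
$$\mathsf{Err}(N')\ge(\theta-2r/N)\,\mathsf{Err}(N)\qquad\text{for }N\in[N_0,N_1].$$
Let $\sigma=2^{1/r}$. Maximality of $N'$ gives
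$$2<\binom{N'+1}r\Big/\binom Nr\le\Big(\frac{N'+2-r}{N+1-r}\Big)^r.$$
Since $r-1+1/(\sigma-1)\le3r$, this implies $N'-3r\ge\sigma(N-3r)$.

Set $M_0=N_0$, $M_{i+1}=M_i'$ and $A=N_0-3r\ge17r^2/\theta$. Then $M_i\ge\sigma^iA$. Let $n$ be the first index with $M_n\ge N_1$, so that $n\le1+r\log_2(N_1/A)$. Using $\alpha\theta\le1$,
$$\theta^n\ge\theta\Big(\frac{N_0}{N_1}\Big)^{r\alpha}\Big(1+\frac{3r}A\Big)^{-r\alpha}\ge\frac{14}{17}\,\theta\Big(\frac{N_0}{N_1}\Big)^{r\alpha}.$$
Also $\sum_{i\ge0}\sigma^{-i}\le2r$, so
$$\prod_{i<n}\Big(1-\frac{2r}{\theta M_i}\Big)\ge1-\frac{4r^2}{\theta A}\ge\frac{13}{17}.$$
The error is nonincreasing, so $\mathsf{Err}(N_1)\ge\mathsf{Err}(M_n)$. The claim follows from $14\cdot13/17^2>1/2$.

**Part (b).** Put $\theta_+=(1+\varepsilon)/(2\eta_-)\in[1/2,1)$. By (1), $\mathbb Em_N^2\le\theta_+\mathbb Em_N$. Lemma A.1 then gives $\mathsf{Err}(2N)\le\theta_+\mathsf{Err}(N)$. Iterate $\lfloor\log_2(N_1/N_0)\rfloor$ times and use monotonicity. ∎

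### A.3 The possible exponents (Theorem 4.3)

For the first claim, apply Theorem 4.2 with a small $\varepsilon>0$, the bounds $\eta-\varepsilon\le\bar\zeta\le\min(\eta+\varepsilon,1)$, and a large $N_0$. Let $N_1\to\infty$ and then $\varepsilon\to0$.

Both remaining constructions use the following lemma.

**Lemma A.2.** *Let $Y$ be exponential with rate $\beta$, let $m_N(Y)\in[0,1]$, and let $y_N\to\infty$. Suppose that $m_N(y_N+v)\to\mu(v)>0$ for every $v$. Suppose also that $m_N(y_N+v)\le H(v)$ for $v>-y_N$, where $\int H(v)e^{-\beta v}dv<\infty$. Then, for $i=1,2$,*
$$\mathbb Em_N^i\sim\beta e^{-\beta y_N}\int_{\mathbb R}\mu(v)^ie^{-\beta v}\,dv.$$

*Proof.* Substitute $Y=y_N+v$ and apply dominated convergence. ∎

**The points.** Let $Y$ be exponential with rate $\beta$. Give a point the level $j=\lceil Y^2\rceil$, and let $p_j$ be the probability of level $j\ge1$. Fix $a\in[0,1]$ and a large $s\ge r$. Put $s_j=se^{\sqrt j}$ and $q_j=1/(js_j)$.

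A point of level $j$ has $\lceil aj\rceil$ certificates of size one and $\lceil(1-a)j^r\rceil$ certificates of size $r$. These are pairwise disjoint sets of features. They use $f_j\le(r+1)j^r$ features in total, each with $\pi$-probability $q_j$.

**The frequencies.** We make $\pi$ proportional to frequency in the data. Split level $j$ into $\lceil p_j/(Dq_j)\rceil$ equally likely copies with disjoint features. The total assigned $\pi$-mass is at most $\sum_jf_j(q_j+p_j/D)$. This is below one when $D$ is large and $s\ge D$. Give the remaining mass to extra features, each of mass at most $1/D$.

So far, each feature $z$ occurs in a random point with probability at most $D\pi(z)\le1$. Add it at random to other points, without changing their certificates, until this probability equals $D\pi(z)$.

**The limit.** With a Poisson number of draws of mean $ts_j$, a point of level $j$ is missed with probability
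$$e^{-\lceil aj\rceil t/j}\Big(1-(1-e^{-t/j})^r\Big)^{\lceil(1-a)j^r\rceil}\longrightarrow e^{-at-(1-a)t^r}\qquad(j\to\infty).$$
The miss probability is monotone in the number of draws, and the limit is continuous in $t$. Poisson concentration therefore gives the same limit for $m_N$ whenever $j\to\infty$ and $N/s_j\to t$.

Take $y_N=\ln(N/s)$. At $Y=y_N+v$ we have $N/s_j\to e^{-v}$, which gives the pointwise limit required by Lemma A.2.

For domination, let $\rho$ be the supremum over $j$ of the miss probability at level $j$ after $\lceil s_j\rceil$ draws. Each term is below one and the terms tend to $e^{-1}$, so $\rho<1$. Since $\sqrt j\le Y+1$, we have $\lceil s_j\rceil\le6Ne^v$. Splitting the sample into blocks gives $m_N\le\rho^{\lfloor e^{-v}/6\rfloor}$, which is a valid $H$.

Lemma A.2 now gives $\mathsf{Err}(N)\sim CN^{-\beta}$ and
$$\frac{\mathbb Em_N^2}{\mathbb Em_N}\to\frac{\int_0^\infty e^{-2at-2(1-a)t^r}t^{\beta-1}dt}{\int_0^\infty e^{-at-(1-a)t^r}t^{\beta-1}dt}.$$
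The right side is continuous in $a$. It equals $2^{-\beta}$ at $a=1$ and $2^{-\beta/r}$ at $a=0$. By the assumption on $\beta$, some $a$ makes it equal to $1/(2\eta)$.

**The guesses.** Attach an independent fair coin to each point. A guessing model follows that coin with probability $\sqrt{2\eta-1}$, and otherwise tosses its own. Then $\bar\zeta=\eta$, and (1) gives $\mathsf{Dis}/\mathsf{Err}\to1$. ∎

### A.4 Local rules (Theorem 4.4)

Let $I(m)=\varphi(\Phi^{-1}(m))$, with $I(0)=I(1)=0$. Put $d_N=\sqrt{p/((1-p)(N+1))}$.

**Lemma A.3.** *Uniformly over points and $p$-local rules,*
$$|m_{N+1}-m_N|\le d_N\big(I(m_N)+o(1)\big).$$

*Proof.* Given their number, the draws in $R_x$ are independent with a law that does not depend on $N$. Their number is a thinning of $S_N\sim\mathrm{Bin}(N,p)$. Hence $m_N=\mathbb E\,a(S_N)$ for some $[0,1]$-valued function $a$ that does not depend on $N$. The identity
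$$\mathbb P[S_N=i]=\frac{N+1-i}{(N+1)(1-p)}\,\mathbb P[S_{N+1}=i]$$
gives $m_{N+1}-m_N=d_N\,\mathbb E[a(S_{N+1})Z]$, where $Z$ is $S_{N+1}$ standardized.

By the central limit theorem and $\mathbb EZ^2=1$, we can couple $Z$ to a standard normal $G$ with $\mathbb E|Z-G|=o(1)$.

For any random variable $A\in[0,1]$ with mean $m\in(0,1)$, choose $t$ with $\mathbb P[G>t]=m$. Taking expectations in $(A-\mathbf 1\{G>t\})(G-t)\le0$ gives $\mathbb E[AG]\le I(m)$. The same holds for $-G$, and the cases $m\in\{0,1\}$ are trivial.

Thus $|m_{N+1}-m_N|\le d_N(I(m_{N+1})+o(1))$. This tends to zero uniformly, so uniform continuity of $I$ lets us replace $I(m_{N+1})$ by $I(m_N)$. ∎

Next we build a potential that converts this pointwise bound into a bound on the average. For $\vartheta\in(0,1)$, put $b(\vartheta)=\sqrt2\,\Phi^{-1}(1-\vartheta/2)>0$.

**Lemma A.4.** *Let $b=b(\vartheta)$. There is a strictly increasing $V\in C^1[0,1]$ with $V(0)=V'(0)=0$ and*
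$$V'I=bV-g_\vartheta.$$

*Proof.* Integration by parts and a Gaussian shift give
$$\int_{\mathbb R}\Phi(v)e^{-bv}dv=\frac{e^{b^2/2}}b,\qquad\int_{\mathbb R}\Phi(v)^2e^{-bv}dv=\frac{e^{b^2/2}}b\cdot2\Phi\Big(-\frac b{\sqrt2}\Big)=\vartheta\,\frac{e^{b^2/2}}b.\tag{5}$$
Write $\psi=g_\vartheta\circ\Phi$. By (5), $\int\psi(v)e^{-bv}dv=0$, so we may define
$$W(v)=-\int_0^\infty\psi(v-s)e^{bs}ds=\int_0^\infty\psi(v+s)e^{-bs}ds.$$
Then $W'=bW-\psi$. Setting $V(\Phi(v))=W(v)$ gives the differential equation on $(0,1)$.

If $\Phi(v)\le\vartheta$, the first formula gives $W(v)>0$. Since $\psi(v)\le0$, we get $W'(v)>0$. If $\Phi(v)>\vartheta$, the second formula gives
$$0<W'(v)=\int_0^\infty\psi'(v+s)e^{-bs}ds\le2(1-\Phi(v)).$$
So $V$ is strictly increasing, and $W'/\varphi\to0$ as $v\to+\infty$.

For $v<-b$, the bound $\Phi(v-s)\le e^{-|v|s}\Phi(v)$ gives $W(v)\le\Phi(v)/(|v|-b)$. Hence $W\to0$ and $W'=O(\Phi)=o(\varphi)$ as $v\to-\infty$. Since $V'(\Phi(v))=W'(v)/\varphi(v)$, the function $V$ extends to $[0,1]$ as claimed. ∎

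**Lower bound.** Locality gives $m_{N+1}\ge(1-p)m_N$, so the error is positive for all large $N$. Since $\kappa$ is continuous in $\varepsilon$, we may assume that (2) holds for all large $N$, with $\theta=(1-\varepsilon)/2$.

Fix $\vartheta\in(0,\theta)$ and put $\Delta=\theta-\vartheta$, so that $g_\vartheta(m)=g_\theta(m)+\Delta m$. Take $b$ and $V$ from Lemma A.4. Since $V'(0)=0$, there is $\delta\in(0,\theta)$ with $bV(\delta)\le\Delta\delta/2$. Let $U=\max(V-V(\delta),0)$. We claim that, for all large $N$ and all points,
$$U(m_{N+1})\ge(1-bd_N)U(m_N)+d_N\,g_\theta(m_N).\tag{6}$$

If $m_N\le\delta$, the right side is at most zero. If $m_N>\delta$, Lemma A.3 and uniform continuity of $V'$ give
$$
\begin{aligned}
U(m_{N+1})&\ge U(m_N)-d_N\big[V'(m_N)I(m_N)+o(1)\big]\\
&=(1-bd_N)U(m_N)+d_Ng_\theta(m_N)+d_N\big[\Delta m_N-bV(\delta)-o(1)\big].
\end{aligned}
$$
The last bracket is at least $\Delta\delta/2-o(1)$, uniformly over points. This proves (6).

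Average (6) and apply (2). For all $N$ from some $N_*$ on,
$$\mathbb EU(m_{N+1})\ge(1-bd_N)\,\mathbb EU(m_N).$$
Positive error and (2) force $m_{N_*}\ge\theta>\delta$ with positive probability, so $\mathbb EU(m_{N_*})>0$. Also $U(m)\le m\max V'$, and $\sum_{i<N}d_i\sim2\sqrt{pN/(1-p)}$. Therefore
$$\ln\frac1{\mathsf{Err}(N)}\le\big(2b(\vartheta)+o(1)\big)\sqrt{\frac{pN}{1-p}}.$$
Letting $\vartheta\uparrow\theta$ gives the constant $\kappa$.

**Sharpness.** Take two classes and $\pi(R_x)=p$ for all $x$. Let $b=b(\theta)$, and let each point carry an exponential variable $Y$ of rate $b$. The prediction is wrong exactly when fewer than $T=(1-p)Y^2/4$ draws fall in $R_x$. This rule is $p$-local.

Put $y_N=2\sqrt{pN/(1-p)}$. At $Y=y_N+v$,
$$T=pN+v\sqrt{p(1-p)N}+(1-p)v^2/4,$$
so $m_N\to\Phi(v)$. For $-y_N<v<0$, we have $pN-T\ge\frac12|v|\sqrt{p(1-p)N}$. Hoeffding's inequality then gives $m_N\le e^{-p(1-p)v^2/2}$. For $v\ge0$, use $m_N\le1$.

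Lemma A.2 and (5) now yield $\mathsf{Err}(N)\sim e^{b^2/2}e^{-\kappa\sqrt N}$ and $\mathbb Em_N^2/\mathbb Em_N\to\theta$. Hence $\mathsf{Dis}/\mathsf{Err}\to2(1-\theta)=1+\varepsilon$. ∎

### A.5 Tails and capacity

**Corollary 5.1.** By (2),
$$\theta\,\mathbb Em_N\le\mathbb Em_N^2\le\tfrac\theta2\mathbb Em_N+\mathbb P[m_N\ge\theta/2].$$
So $\mathbb P[m_N\ge\theta/2]\ge\theta\,\mathsf{Err}(N)$, which is $\Omega(N^{-\alpha})$ by Theorem 4.2(a). Since $m_N=(1-\lambda)^N$, this event implies $\lambda\le\ln(2/\theta)/N$. Take $N=\lceil\ln(2/\theta)/u\rceil$. ∎

**Proposition 5.2.** Feed one stream of draws to the first model until it has $c$ distinct features. Feed the subsequent draws to the second model until it has $c$ distinct features of its own. The two models are independent.

If they share $k$ features, their union consists of the first $2c-k$ distinct features of the stream. So if both miss $x$ and $k\le\omega c$, the first $\lceil(2-\omega)c\rceil$ distinct features also miss $x$. By (2),
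$$\mathbb Em_{\lceil(2-\omega)c\rceil}\ge q\,\mathbb Em_c^2\ge q\theta\,\mathbb Em_c.\qquad∎$$

## Appendix B. Limitations

The theorems concern GDE in relative terms over a range of scales. They do not rule out GDE at one isolated scale, or a small additive gap. Theorems 4.2–4.4 measure scale by the number of draws. For capacity with arbitrary frequencies, we prove only Proposition 5.2.

The two models must sample independently, as they do in the framework of [1]. Networks that share a training set need not behave this way. Like [1], we do not derive feature sampling from an optimization procedure, and our sharp examples are constructions within the frameworks. Whether trained networks obey $\beta=\log_22\eta$ remains an empirical question.
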